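# Flood Mitigation on Planar Terrains: a Subexponential Decomposition Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**
Municipalities protect buildings from heavy rain with retention basins, ditches, and embankments, whose effects interact nonlinearly. Boeckmann and Thielen modeled the choice of such actions, under a budget and limits on the cooperation of residents, as a mixed-integer program. They asked whether decomposition can handle larger instances. We give a decomposition algorithm for their model on planar terrains of bounded degree with bounded overlap of actions, buildings, and properties. Let $k$ count the cells of actions, of buildings that touch an action or have several local minima, and of reluctant owners' properties that carry several actions. Let $\Phi$ be the total area divided by the smallest cell area. Our randomized algorithm takes time $\exp(O(\sqrt k\log^8(\Phi/\varepsilon)))$ times a polynomial. It finds a feasible plan whose damage is at most the optimum for a rain that is heavier by the factor $1+\varepsilon$. Consequently, it finds an exact optimum for all but a small fraction of rain depths. The number of natural depressions and the interactions among actions are unrestricted. The result is asymptotic, and we report no implementation.

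**Keywords** Flood mitigation · Decomposition · Planar separators · Subexponential algorithms

## 1 Introduction

Precautions against flash floods cannot be assessed one at a time. A ditch that drains one street may fill a depression further down, whose overflow then defeats an embankment elsewhere. Optimization methods for this task include time-indexed mixed-integer programs (MIPs) for embankments [2] and heuristic search [3, 4].

The closest work to ours is that of Boeckmann and Thielen [1]. Their static model lets water split among downhill neighbors, fill depressions, and spill over, while actions change the heights of cells. They solve a MIP on a heuristically reduced graph. Large cities have to be divided into parts, and they propose decomposition as a direction for further work. For a fixed terrain, water levels in such models can be computed efficiently [5, 6]. For the choice of actions, we know of no earlier worst-case bound that is subexponential in the number of cells the actions cover.

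Planarity suggests a bound with a square root in the exponent. The planar separator theorem [7], however, gives the square root of the size of the whole terrain. Results in terms of a few relevant objects, such as [8], rely on shortest-path distances. In a flood, each action may affect flows throughout the terrain, through any number of depressions that may or may not overflow. A curve separating the actions can therefore be crossed by very many flows, each depending nonlinearly on every decision.

### 1.1 Our Contribution

We show that a suitable curve nevertheless transmits only about $\sqrt k$ numbers. The model and the number $k$ of critical nodes are defined in Section 2. Write $\mathrm{OPT}(r)$ for the least damage of a feasible plan at rain depth $r$. Let $\Phi$ be the total area divided by the smallest area of a node. On a uniform grid, $\Phi$ is the number of cells.

**Theorem 1** *Consider the model of Section 2, in which the terrain is planar and has bounded degree, and objects have bounded overlap. For $0<\varepsilon\le 1/2$, a randomized algorithm with running time*
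$$\exp\big(O(\sqrt k\,\log^8(\Phi/\varepsilon))\big)\cdot\mathrm{poly}(\text{input length})$$
*returns a feasible plan. With probability at least $2/3$, its damage at rain depth $r$ is at most $\mathrm{OPT}((1+\varepsilon)r)$.*

The budget and the cooperation limits are met exactly. Since $\varepsilon$ enters only through its logarithm, we also obtain exact optima for most rain depths (Corollary 1). The problem remains NP-hard for $\varepsilon=1/10$, and a smaller power of $k$ would have strong consequences for 3-SAT (Proposition 3). Table 1 places the result.

**Table 1** Comparison with earlier approaches

| Approach | Task | Guarantee | Time |
|---|---|---|---|
| [5, 6] | Evaluate one terrain | Exact | Polynomial |
| [1] | Choose actions | MIP gap on a reduced graph | No subexponential bound given |
| Enumeration | Choose actions | Exact | $2^{\#\text{actions}}\cdot\mathrm{poly}$ |
| This paper | Choose actions | Optimal up to $1+\varepsilon$ in the rain | $\exp(\sqrt k\cdot\mathrm{polylog})\cdot\mathrm{poly}$ |

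The proof has three steps.

1. Two families of disjoint random flow paths intersect only sparsely.
2. Hence the critical nodes can be separated by a wide band that contains none of them and is traversed by few disjoint flow paths.
3. Inside the band, a short description halves the error of any estimate of the flow, at the cost of narrowing the band. Repeating this determines the flow along its center.

Step 1 uses the path-switching idea of Karlin and McGregor [9]. Step 2 combines Lee's separator theorem [10] with ball growing [11]. Its rounding is related to work on separators of small cover or independence number [12, 13]. Step 3 is a nonlinear relative of the nested-domain argument of Bebendorf and Hackbusch for elliptic operators [14].

## 2 Problem Description and Input Data

The input is that of [1].

- The **terrain** is a connected planar graph $G=(V,E)$ with $n\ge2$ nodes and maximum degree $\Delta=O(1)$, such as the four-neighbor grid. Each node $v$ has a height and an area $\mathrm{area}_v>0$. Each ordered pair of neighbors has a ratio $\rho_{vw}>0$.
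- The **rain** of depth $r>0$ puts the volume $r\cdot\mathrm{area}_v$ on $v$.
- An **action** is a connected node set with a cost and a depth (basin, ditch) or height (embankment). A *plan* is a set of actions. It lowers each node by the largest depth built on it or, if there is none, raises it by the largest height built on it. As in [1], the resulting heights $h_v$ are pairwise distinct for every plan.
- A **building** is a connected node set. Its hazard class is the number of four given thresholds exceeded by the largest water depth on it. Its damage is an integer between 0 and 7, nondecreasing in the class.
- A **property** is a connected node set colored green, yellow, red, or black. It carries the actions with which it shares a node.

A plan is *feasible* if it respects the budget, uses no black property, and respects given bounds on the number of red properties used and on the number of yellow and red ones together. The objective is the total damage. We call actions, buildings, and properties *objects*, and assume that each node lies in $O(1)$ of them. All numbers are rational.

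A building is *simple* if it meets no action and only one of its nodes has no lower neighbor within the building. Its largest depth is attained at that node, to which we shrink it. We delete actions on black properties and discard properties that restrict nothing. A property carrying a single action is shrunk to one node of that action.

The set $K$ of *critical nodes* consists of the nodes of the actions, of the remaining properties, and of the buildings that are not simple. We put $k=|K|$ and may assume $k\ge1$. Every object now lies in $K$ or is a single node.

## 3 Mathematical Modeling

Section 3.1 describes water levels by local conditions. Section 3.2 decomposes the terrain, and Section 3.3 gives the algorithm. The longer proofs are in the appendices.

### 3.1 Graph-Based Model

Fix a plan, direct each edge downhill, and let $r_v\ge0$ be the rain volume on $v$.

**Definition 1** A *certificate* consists of levels $z_v\ge h_v$, rates $\lambda_v\in[0,\infty]$, real flows $f_{vw}$, and a status *open* or *full* for each arc, such that:

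- **(C1)** An open arc $vw$ has $z_w\le h_v=z_v$ and $f_{vw}\ge\rho_{vw}\lambda_v$.
- **(C2)** A full arc $vw$ has $z_w=z_v$ and $f_{vw}\le\rho_{vw}\lambda_v$.
- **(C3)** Each node satisfies
$$r_v+\sum_{uv}f_{uv}-\sum_{vw\text{ open}}\rho_{vw}\lambda_v-\sum_{vw\text{ full}}f_{vw}\le\mathrm{area}_v(z_v-h_v).$$

It is an *equilibrium* if (C3) holds with equality and every open arc has $z_w<h_v$ and $f_{vw}=\rho_{vw}\lambda_v$.

Equilibria are the water states described by Constraints (1), (2), and (21)–(36) of [1]. A node is *wet* if $z_v>h_v$ and *dry* otherwise.

**Observation 1** *If a connected set contains a node whose level exceeds all heights in the set, then all its nodes have this level.*

*Proof* By (C1), every arc of the set at such a node is full. Apply (C2) repeatedly. □

The *depression* $D(v)$ is the component of $v$ among the nodes of height at most $h_v$. The components of $D(v)-v$ are depressions $D(u)$, the *children* of $v$, and $v$ is their *parent*. Depressions are nested or disjoint.

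For a child $D(u)$ of $v$, we use three quantities:

- $\mathrm{cap}(u)$ is its volume below the height $h_v$.
- $\mathrm{in}(u)$ is its rain plus its inflow from nodes higher than $v$.
- $\rho(v,D(u))$ is the sum of the ratios from $v$ into it, and likewise for other node sets.

In an equilibrium, a child of a dry node $v$ is either filled to $h_v$ or entered only by open arcs. The net flow from $v$ into it is therefore
$$\min\{\rho(v,D(u))\,\lambda_v,\ \mathrm{cap}(u)-\mathrm{in}(u)\}.\tag{1}$$

**Lemma 1** *An equilibrium in which no node carries more than the total rain exists and can be computed in polynomial time. The levels of any equilibrium are at most those of any certificate for the same heights and rain.*

The proof is in Appendix 1. In particular, water levels are unique, as shown in [1], and nondecreasing in the rain.

### 3.2 Decomposing the Terrain

Put $r^+=(1+\varepsilon)r$, and let $W$ be the total rain at depth $r^+$. Set
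$$\Lambda=\log_2(\Phi/\varepsilon),\qquad \mu=\frac{\varepsilon r\min_v\mathrm{area}_v}{\Delta+1}.$$
Let $s$ be the least integer with $2^{-s}nW\le\mu/2$, and put $m=16s+4$. Then $s$, $m$, and $\log n$ are $O(\Lambda)$.

The *terminals* $T$ are the critical nodes and their neighbors, so $|T|=O(k)$. For the rest of Section 3 and in Appendices 2–4, depressions refer to $G^\circ=G-K$, whose heights do not depend on the plan. Every component of $G^\circ$ contains a terminal. A depression without terminals is also a depression of $G$ under every plan.

#### 3.2.1 Random Flow Paths

A *state* is a node $u$ whose depression has a parent, denoted by $\bar u$. It represents the flow from $\bar u$ into $D(u)$. Its *patch* is the connected set
$$P(u)=D(\bar u)\setminus D(u),$$
which consists of $\bar u$ and its other children.

A state $u$ *feeds* $u'$ if $\bar u'\in D(u)$ and $\bar u$ has a neighbor in $P(u')$. These arcs form an acyclic digraph on the states, with weights
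$$p(u,u')=\frac{\rho(\bar u,P(u'))}{\rho(\bar u,D(u))}.$$
The weight of a path is the product of its arc weights.

The states that can reach $u'$ are ancestors of $u'$, and their patches are disjoint. So $p$ is substochastic on them, and the paths between any two states have total weight at most one. Hence
$$t(u')=1+\sum_u p(u,u')\,t(u)$$
defines numbers in $[1,n]$.

The *backward walk* moves from $u'$ to $u$ with probability $Q(u',u)=p(u,u')t(u)/t(u')$ and stops with the remaining probability. Letting every state draw one such move independently gives a random forest. We sample $N=Cn$ independent forests, where $C$ is a large constant.

**Definition 2** The *strings* are the nodes and edges of $G$, the depressions, and the unions of the patches along directed paths in the sampled forests. A *packing* is a family of pairwise disjoint strings.

There are polynomially many strings, and each is connected in $G$.

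**Lemma 2** *There is an $L=O(\log n)$ such that, with probability at least $5/6$, any two packings $I,I'$ have at most $L(|I|+|I'|)$ intersecting pairs.*

The proof is in Appendix 2.

#### 3.2.2 Wide Separators

Given a labeling $\ell:V\to\{0,\dots,m+1\}$, a string is *long* if two of its nodes have labels differing by at least two. The labeling is *$R$-wide* if every terminal has label $0$ or $m+1$ and every packing of long strings has at most $R$ members.

**Proposition 1** *Suppose the conclusion of Lemma 2 holds. There is an $R=O(\sqrt k\Lambda^5)$ such that, for every $X\subseteq T$ with $|X|\ge2$, an $R$-wide labeling giving each of the labels $0$ and $m+1$ to at least $|X|/6$ nodes of $X$ can be found in time $n^{O(R)}$ times a polynomial.*

The proof is in Appendix 3.

Fix an $R$-wide labeling. A *jump* is a long edge. There are at most $2\Delta R$ jumps. A depression is *broken* if it is long or contains an end of a jump. Ancestors of broken depressions are broken, and any family of disjoint broken depressions has $O(R)$ members. A node or state $v$ is broken if $D(v)$ is. The *centrality* of a node is $\min\{\ell(v),m+1-\ell(v)\}$.

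Critical and broken nodes represent themselves. Any other node is represented by the parent of the maximal unbroken depression containing it, or by the top of that depression if it has no parent. The labels of a node and its representative differ by at most two. The *cut* of $\ell$ divides $V$ according to whether the representative has label at most $m/2$.

**Observation 2** *The cut separates the terminals according to their labels. An unbroken depression lies on one side, together with its parent. Every cut edge that is not a jump leads from a node of $G^\circ$ of centrality at least $8s$ into a broken child of that node.*

*Proof* The first two claims follow from the construction. An edge at $K$ joins two terminals, so it is cut only if it is a jump. Now let $vw$ be another cut edge, with $v$ the higher end. The child of $v$ containing $w$ is broken by the second claim, and so is $v$. The labels of $v$ and of the representative of $w$ differ by at most three and lie on opposite sides of $m/2$. Thus $v$ has centrality at least $m/2-2=8s$. □

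The next statement is the core of the paper. Its proof is in Appendix 4.

**Proposition 2** *With probability at least $5/6$, the sample has the following property. For every $R$-wide labeling, one can list $\exp(O(R\Lambda^2))$ vectors $\hat f$, in polynomial time per vector, such that for every plan, with equilibrium flow $f^*$ from Lemma 1 at depth $r^+$, some listed vector satisfies*
$$f^*_e\le\hat f_e\le f^*_e+\mu$$
*on all open cut edges $e$ that are not jumps.*

### 3.3 The Algorithm

Start with the region $V$. Split every region with at least two terminals by the cut that Proposition 1 gives for its terminals. This yields a binary hierarchy of depth $O(\Lambda)$ with one terminal in each leaf.

**Discrete data.** Let $\mathcal Z$ contain all possible node heights, these heights increased by the hazard thresholds, and one level above all possible water. Then $|\mathcal Z|=O(n)$.

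A *profile* of a terminal specifies its level in $\mathcal Z$ and a decision for each object in $K$ that contains it: built or not, used or not, or a bound on the hazard class. Properties under a built action must be marked as used, and the level must respect the class bounds.

By Observation 1, the wet nodes of $G^\circ$ form disjoint depressions, each with a common level that is at most the height of its parent. We call such a depression with its level a *pool*. The *excess* of a subset of a pool with level $z$ is the sum over its nodes $v$ of
$$r\cdot\mathrm{area}_v+(\text{net inflow on edges not inside the pool})-\min\{W,\mathrm{area}_v(z-h_v)\}.$$
If a whole pool has excess at most zero, flows on a spanning tree satisfy (C3) throughout it, with $\lambda=\infty$.

**Recursion.** A call receives a region, the guesses made at the cuts above it, and *totals* for the damage and the yellow and red counts. It also receives an *allowance* for the excess of each pool guessed so far. It returns the least cost with which these requirements can be met. At a region that is not a leaf, it tries all values of the following.

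1. The pools, with levels in $\mathcal Z$, whose depressions are broken for this cut. We call them *listed*. It also guesses which edges between a listed pool and its parent are full, and the flows on those.
2. The status and flow of each jump that is not inside a listed pool, and the profiles of its terminal ends.
3. A vector from Proposition 2. It prescribes the flows on the remaining cut edges of the region that are not inside listed pools. These edges are open.
4. A division of the totals and allowances between the two subregions. A newly listed pool starts with allowance zero.

Allowances and the flows in items 1 and 2 are multiples of $\mu$ of absolute value $O(nW)$.

We discard guesses that are inconsistent along a path of the hierarchy. Specifically, we require the following.

- Repeated guesses agree, and pools are equal or disjoint.
- A pool is listed at every cut of the path for which it is broken.
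- Neighbors within an object carry the same decision.
- Profiles agree with the pools, and guessed statuses satisfy the level conditions in (C1) and (C2).

**Leaves.** At a leaf $U$, we also guess the profile of its terminal. If the terminal lies in a further pool, we guess this pool as in item 1, with allowance zero.

Call a depression *tracked* if it contains this terminal or is broken for a cut above $U$. By Observation 2, a maximal untracked depression that meets $U$ lies in $U$ together with its parent. It contains no terminal.

Nodes $v\in U$ with $D(v)$ tracked that lie in no guessed pool are declared dry and processed from top to bottom:

- Guessed full arcs carry their guessed flows.
- Each untracked child takes the amount (1).
- All other outgoing arcs are open.
- The rate $\lambda_v$ is the least one for which (C2) and (C3) hold at $v$.

An open arc with a guessed flow must satisfy (C1) with that flow. Other open arcs carry $\rho_{vw}\lambda_v$. An untracked child is filled to $h_v$ if the second term attains the minimum in (1). Otherwise we compute its equilibrium by Lemma 1, treating inflows as additional rain.

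If the terminal is critical, all its edges are jumps of earlier cuts, and we test whether some rate satisfies (C1)–(C3) there. Finally, we compare excesses with allowances and check the totals. Each object is charged at one designated node. The leaf is rejected if any step fails.

At the root we try all totals within the cooperation limits and return a plan of least damage total among those within the budget. If the search fails or exceeds its time bound, we return the empty plan.

## 4 Running Time and Solution Quality

**Lemma 3** *The damage of an accepted plan at depth $r$ is at most its damage total.*

*Proof* We combine the data of the leaves. Adjacent terminals are separated by some cut, where their edge is a jump. Hence the decisions agree throughout each object in $K$.

A pool that meets two leaves is split by the cut separating them. It is thus broken for that cut, listed there, and known to both. When first guessed on a path, a pool is unbroken for all earlier cuts. It therefore lies inside the current region or is disjoint from it. Consequently, its allowances over all leaves sum to zero, and its excess is at most zero.

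Every edge between two leaves is inside a pool or has a status and flow known to both. For an open arc $vw$ of $G^\circ$, the node $v$ is dry. The condition $z_w\le h_v$ holds because no pool rises above its parent. The other conditions were tested.

Adding spanning-tree flows inside pools and filled children gives a certificate. Lemma 1 completes the proof. □

**Lemma 4** *If the conclusions of Lemma 2 and Proposition 2 hold, the algorithm accepts a feasible plan with damage total at most $\mathrm{OPT}(r^+)$.*

*Proof* Take an optimal plan for $r^+$ and its equilibrium $(z^*,\lambda^*,f^*)$. Guess its decisions, pools, and statuses. Round levels up to $\mathcal Z$, which changes no hazard class and preserves the level conditions. Round guessed open flows up and guessed full flows down to multiples of $\mu$. In item 3, use the vector promised by Proposition 2.

Each edge worsens the balance of an incident node by at most $\mu$. Replacing $r^+$ by $r$ improves that balance by at least $(\Delta+1)\mu$.

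By induction from the top, every dry node processed in a leaf has $\lambda_v\le\lambda_v^*$. Indeed, the computed inflows are at most the true ones, and the rounding of guessed inflows is covered by the reduced rain. So $\mathrm{in}(u)\le\mathrm{in}^*(u)$ for every untracked child, and the rate $\lambda^*_v$ is admissible. Hence all guessed open flows satisfy (C1). At a critical node, $\lambda_v^*$ is admissible for the same reason.

If an untracked child is not filled in the equilibrium, its equilibrium state is a certificate for the smaller supplies computed in the leaf. By Lemma 1, its computed levels are no higher than the true ones. For a filled child this is immediate.

Finally, the true imbalances of the parts of a pool in the different leaves sum to zero. The excess of each nonempty part is at least $\mu$ below its true imbalance. Rounding the excesses up therefore gives allowances of sum at most zero, and we may increase one to make the sum zero. □

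*Proof of Theorem 1* Both random events hold with probability at least $2/3$. Lemmas 3 and 4 then give the guarantee.

At each region, items 1 and 2 need $O(R\Lambda)$ bits and item 3 needs $O(R\Lambda^2)$ bits. Item 4 divides $O(R\Lambda)$ numbers of $O(\Lambda)$ bits each. Leaves take polynomial time. As the depth is $O(\Lambda)$, there are
$$\exp(O(R\Lambda^3))=\exp(O(\sqrt k\Lambda^8))$$
calls. The construction of the hierarchy fits within the same bound. □

**Corollary 1** *Let $r_0>0$ and $0<\gamma\le1$. In the setting of Theorem 1, for all $r\in[r_0,2r_0]$ outside a set of measure $\gamma r_0$, an exactly optimal plan can be found with probability at least $2/3$ in time $\exp(O(\sqrt k\log^8(\Phi/\gamma)))$ times a polynomial.*

*Proof* By Lemma 1, $\mathrm{OPT}$ is nondecreasing. It takes integer values between $0$ and some $M=O(n)$, where $M\geq1$. Each of its at most $M$ discontinuities causes $\mathrm{OPT}(r)<\mathrm{OPT}((1+\varepsilon)r)$ on a set of measure at most $2\varepsilon r_0$. Take $\varepsilon=\gamma/(2M)$. □

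**Proposition 3** *Given a connected planar graph $H$ of maximum degree three with at least one edge, and an integer $B$, one can construct in polynomial time an instance with $k,n,\Phi=O(|V(H)|)$ and the following property. If $H$ has a vertex cover of size at most $B$, then $\mathrm{OPT}(1.1)=0$. Otherwise $\mathrm{OPT}(1)>0$.*

*Proof* For a vertex of degree $d$, create a node of height $100$ and area $20d$. Attach a pit of height $99.5$ and area $d$, using the ratio $3d$. A basin of cost one lowers this pit by $20$.

For each edge of $H$, create a pit of height $0$ and area $1$, joined to its two vertex nodes with ratio $1$. Attach to this pit a node of height $35$ and area $1$, carrying a building that suffers damage exactly when wet. The budget is $B$. Perturb the heights slightly to make them distinct.

For $1\le r\le1.1$, a vertex sends $21r-\frac12$ to each incident edge pit without its basin, and $5r$ with it. Up to the perturbation, an uncovered edge collects $43$ at $r=1$, while a covered edge collects at most $30.3$ at $r=1.1$. The building is wet exactly when more than $35$ is collected. □

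This version of vertex cover is NP-hard [15]. A 3-SAT formula with $M$ clauses reduces to an instance of size $O(M^2)$, by [16] and splitting of vertices. Replacing $\sqrt k$ by $k^{1/2-c}$ in Theorem 1 would thus solve 3-SAT in randomized time $\exp(M^{1-2c+o(1)})$. We state this only as a reduction, in view of recent developments concerning the Exponential Time Hypothesis [17].

## 5 Conclusion

On planar terrains of bounded degree, the model of [1] decomposes into subproblems that exchange $\sqrt k\cdot\mathrm{polylog}$ bits, regardless of the number of natural depressions. The decomposition accommodates all three kinds of actions and the cooperation constraints.

The bound improves on enumeration only when the number of actions exceeds $\sqrt k$ by a large power of $\Lambda$. It does not suggest replacing the MIP on instances of the size studied in [1]. It remains open whether the cuts can be used efficiently inside a MIP solver, and whether buildings with several local minima can be omitted from $k$.

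## Appendix 1. Proof of Lemma 1

Here depressions are those of $G$ under the given plan.

**Existence.** Proceed downward from the highest node. Suppose the supply of $D(v)$, meaning its rain and entering flows, is known and is less than its capacity. The whole terrain has infinite capacity.

If the supply is at least the volume of $D(v)$ below $h_v$, fill $D(v)$ to a common level. Declare its arcs full, set $\lambda=\infty$, and balance its nodes along a spanning tree.

Otherwise, $v$ is dry. By continuity, we can choose $\lambda_v$ so that the amounts (1) sum to the rain and inflow at $v$. Children for which the second term attains the minimum are filled to $h_v$. Their net inflow from $v$ is split in proportion to the ratios. Recurse into the other children. This takes polynomial time.

Levels strictly decrease along open arcs, so a cycle of flow uses only full arcs. Canceling it reduces absolute flow values and preserves (C2). In the resulting acyclic flow, no node carries more than the total rain.

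**Comparison.** Mark the equilibrium by stars. We show $z^*\le z$ on every depression $D(v)$ whose entering arcs are open in both solutions and satisfy $f^*\le f$. This includes the whole terrain. We use induction on the size of $D(v)$.

Summing (C3) shows that the equilibrium volume in $D(v)$ is at most the certificate volume. By Observation 1, all certificate levels in $D(v)$ are at most $z_v$. So are all equilibrium levels, since otherwise they would all exceed $z_v$. If $z_v>h_v$, then $z$ is constant on $D(v)$ and we are done.

Otherwise $v$ is dry in both solutions. Children with certificate level $h_v$ are settled. Call the others *low*, and assume there is one.

Let $g(u)$ be the amount subtracted in (C3) at $v$ for the arcs into $D(u)$. By (C1), (C2), and (C3) summed over $D(u)$,
$$g(u)\le\rho(v,D(u))\lambda_v,\qquad g(u)\le\mathrm{cap}(u)-\mathrm{in}(u)\le\mathrm{cap}(u)-\mathrm{in}^*(u).$$
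For a low child, the first inequality is an equality and the second is strict.

If $\lambda_v^*>\lambda_v$, then (1) gives $g^*(u)\ge g(u)$ for all children, strictly for low ones. This contradicts (C3) at $v$, whose equilibrium inflow is at most its certificate inflow. Hence $\lambda_v^*\le\lambda_v$. Each low child is then unfilled in the equilibrium, and its entering arcs satisfy the induction hypothesis. □

## Appendix 2. Proof of Lemma 2

**Reduction to paths sharing a state.** A node or edge meets at most two members of a packing.

Define the *target* of a depression to be itself, and that of a path to be $D(u)$ for its last state $u$. Suppose two such strings intersect but are not paths with a common state. We claim that one contains the target of the other.

- For two depressions, this follows from nesting.
- A depression meeting $P(u)$ either contains $D(\bar u)$ or lies in $P(u)$.
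- If $u\ne u'$ have overlapping patches and $D(\bar u')\subseteq D(\bar u)$, then $D(u')\subseteq P(u)$.

A target lies in at most one member of a packing. These cases therefore contribute at most $|I|+|I'|$ pairs.

Assign each path to a sampled forest containing it. Within one forest, the graph of pairs sharing a state is bipartite and chordal, hence acyclic. This contributes at most $|I|+|I'|$ further pairs.

Now color the forests red or blue at random. Keep the paths of $I$ in red forests and those of $I'$ in blue forests. Some coloring retains a quarter of the remaining pairs.

**Counting by switching.** Fix a color for each position of an $a$-tuple of paths. Call a tuple *proper* if paths of the same color share no state. We claim that the proper tuples with at least $M$ pairs sharing a state have total weight at most
$$n^{2a}\,2^{-(M-a)/2}.\tag{2}$$

All tuples together have weight at most $n^{2a}$. Group those using every state at most twice by their first states and their multiset of arcs. A doubly used state is a *split* unless its paths leave along the same arc or both end there. It is a *merge* unless they enter along the same arc. A group with $j$ splits consists of $2^j$ tuples of equal weight, one for each assignment of the exits at the splits.

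A proper tuple in the group is determined by $j$ bits, which specify the red exit of each split. Each entry of a merge traces back, through singly used states, to a split exit or to the start of a path. The two entries must have different colors, which is a linear equation on the bits.

The first common state of two paths is a merge whose entries do not come from the same split. At most $a$ merges have both entries coming from starts. Thus at least $M-a$ equations involve one or two distinct bits.

Each bit occurs in at most two equations. Every connected component of this system is therefore a path or a cycle, and has rank at least half its number of equations. The tuples in question make up at most a fraction $2^{-(M-a)/2}$ of the group, which proves (2).

**Union bound.** A path occurs in a random forest with probability at most $n$ times its weight. These events are independent for disjoint paths and for different forests. There are at most $(2N)^a$ choices of colors and forests.

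Hence the expected number of retained families of $a$ paths with at least $L_0a$ pairs is at most
$$(2Nn^3)^a\,2^{-(L_0-1)a/2}\le n^{-2a}$$
for a suitable $L_0=O(\log n)$. The sum over $a\ge2$ is less than $1/6$. Take $L=4L_0+4$. □

## Appendix 3. Proof of Proposition 1

If $|X|<8$, give label $0$ to $\lfloor|X|/2\rfloor$ nodes of $X$ and label $m+1$ to all other nodes. Assume now that $|X|\ge8$.

We use two published results.

- An intersection graph of connected subgraphs of a planar graph with $e$ edges in the intersection graph has a $2/3$-balanced separator of size $O(\sqrt e)$ [10]; see also [18].
- If every subgraph of a graph has such a separator of size at most $b$, then the graph has treewidth $O(b)$ [19].

### Appendix 3.1. A Fractional Separator

A *chain* between two terminals is a sequence of at most $m$ strings. Consecutive strings intersect, and the first and last strings contain the respective terminals.

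Let $\mathcal D$ be the set of pseudometrics $d$ on $T$ with values in $[0,1]$ such that $\sum_{j\in X}d(i,j)\ge\frac78|X|$ for every $i\in X$. Consider string lengths $x\in[0,1]$ and $d\in\mathcal D$ subject to
$$d(i,j)\le x(c)\quad\text{for every chain $c$ between $i$ and $j$},\tag{3}$$
$$x(I)\le R_0\quad\text{for every packing } I.\tag{4}$$

**Lemma 5** *This system is feasible for some $R_0=O(\sqrt{Lmk})$.*

*Proof* Minimize $R_0$. The bounds $x\le1$ can be ignored, since truncation preserves (3). By linear programming duality, the optimum equals
$$\min_{d\in\mathcal D}\sum_c g_c\,d(\text{ends of }c)$$
for certain rational chain weights $g_c\ge0$. Their load $w$ on the strings is dominated by the marginals of a distribution over packings. Deleting strings at random from those packings makes the marginals equal to $w$.

The strings through one node have total load at most one. Therefore $\sum_cg_c\le|T|$, and the total load is at most $m|T|$.

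Write the distribution as the uniform distribution on $q$ packings, with repetitions. Add $q$ copies of the packing of all singletons in $X$, and let $H$ be the intersection graph of all these copies of strings. By Lemma 2, $H$ has $O(q^2Lmk)$ edges. Its treewidth is thus $O(q\sqrt{Lmk})$.

Deleting $b=O(q\sqrt{Lmk})$ vertices therefore leaves at most $q|X|/16$ of the added singletons in each component. Call a node of $X$ *lost* if at least half of its added copies were deleted. Let $\mathcal S$ consist of the strings with no surviving copy and the strings through lost nodes. Then $w(\mathcal S)\le b/q+2b/q$.

Put $d(i,j)=0$ if $i=j$ or if intersecting strings outside $\mathcal S$ connect $i$ to $j$. Put $d(i,j)=1$ otherwise. A class with several terminals has no lost node, and its surviving singletons lie in one component. So every class contains at most $|X|/8$ nodes of $X$, which gives $d\in\mathcal D$. Every chain between different classes contains a member of $\mathcal S$. The optimum is hence at most $3b/q$. □

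### Appendix 3.2. Rounding

Let $x$ and $d\in\mathcal D$ satisfy (3). We find either the required labeling or a packing violating (4).

**Two distant sets.** By the definition of $\mathcal D$, a ball of radius $1/4$ around a node of $X$ contains at most $|X|/6$ nodes of $X$. Put $\delta=1/(4\lceil\log_2|X|\rceil)$.

Among the remaining nodes of $X$, grow a ball in steps of $\delta$ until the next step at most doubles its size. This happens by radius $1/4$. Keep the ball, remove its enlargement from consideration, and repeat.

The kept balls contain at least half of $X$ and are more than $\delta$ apart. They can be grouped into sets $Y_1,Y_2$, each of size at least $|X|/6$.

**Thresholds.** For $0<\theta<\delta$, let
$$A_\theta=\{i\in T:d(Y_1,i)\le\theta\}.$$
Let $\mathcal S_\theta$ consist of the strings that are a longest member, with respect to $x$, of some chain between $A_\theta$ and $T\setminus A_\theta$. There are $O(k)$ different such families, each computable by searches with at most $m$ steps. We test by enumeration whether $\mathcal S_\theta$ contains a packing with more than $R$ members.

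Suppose some $\mathcal S_\theta$ does not. Set $\ell=0$ on $A_\theta$. For any other node $v$, let $\ell(v)$ be the least number of strings outside $\mathcal S_\theta$ in an intersecting sequence from $A_\theta$ to $v$, capped at $m+1$. Terminals outside $A_\theta$ get label $m+1$, and all long strings belong to $\mathcal S_\theta$. This is the required labeling.

**A violated constraint.** Suppose instead that every $\mathcal S_\theta$ contains such a packing. Discard the thresholds within $\delta/(4|T|)$ of a value $d(Y_1,i)$. A set of measure at least $\delta/2$ remains.

For these thresholds, (3) shows that every member of $\mathcal S_\theta$ has length at least $\delta/(2m|T|)$. The lengths thus fall into $L'=O(\Lambda)$ classes $(\xi/2,\xi]$. For one class and a set of thresholds of measure at least $\delta/(2L')$, the family $\mathcal S_\theta$ contains a packing of more than $R/L'$ strings of that class.

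Suppose strings $\pi\in\mathcal S_\theta$ and $\pi'\in\mathcal S_{\theta'}$ of this class intersect. The chain witnessing $\pi$ has length at most $m\xi$. Both its ends therefore have distance from $Y_1$ within $m\xi$ of $\theta$, and similarly for $\pi'$.

Each of $\pi,\pi'$ is reached from the nearer end of its chain by at most $m/2$ strings, counting itself. Joining these parts gives a chain of length at most $m\xi$. By (3), $|\theta-\theta'|\le3m\xi$.

Choose a maximal set of these thresholds with pairwise distances greater than $3m\xi$. Their packings together form a packing, of length at least
$$\frac{\delta}{2L'\cdot6m\xi}\cdot\frac R{L'}\cdot\frac\xi2=\frac{\delta R}{24mL'^2}.$$
This exceeds $R_0$ for a suitable $R=O(\sqrt k\Lambda^5)$.

**The search.** Run the ellipsoid method [20] on the system (3)–(4). Membership in $\mathcal D$ and the constraints (3) can be separated in polynomial time. At a point satisfying them, apply the rounding above. It either succeeds or supplies a violated constraint. The polytope is nonempty by Lemma 5, so the rounding must succeed within polynomially many calls. □

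## Appendix 4. Proof of Proposition 2

Fix the labeling, a plan, and its equilibrium at depth $r^+$. We describe the cut flows by $O(R\Lambda^2)$ bits, with a decoding procedure that does not depend on the plan. Trying all descriptions then gives the list.

### Appendix 4.1. Flows in the Band

A broken state $u$ is *regular* if $\bar u$ has no other broken child and is not an end of a jump. The other broken states are *irregular*. There are $O(R)$ of them, since there are $O(R)$ minimal broken depressions and jumps. The centrality of $u$ is that of $\bar u$.

The patch of a regular state consists of $\bar u$ and its unbroken children. This has three consequences.

- Patches of different regular states are disjoint.
- The states feeding a regular state are broken, and their centralities differ from its own by at most three.
- A regular state of centrality at least four has no terminal in its patch. We call it *inner*.

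For an inner state $u$, prescribe nonnegative flows on the edges entering $P(u)$ from above. Let $\lambda$ be the unique solution of
$$\rho(\bar u,D(u))\lambda+\sum_{u'}\min\{\rho(\bar u,D(u'))\lambda,\ \mathrm{cap}(u')-\mathrm{in}(u')\}=\text{rain and inflow at }\bar u,$$
where $u'$ ranges over the other children of $\bar u$ and the rain has depth $r^+$. Put $\varphi_u=\rho(\bar u,D(u))\lambda$.

Increasing an inflow decreases neither $\lambda$ nor the volume retained in these children. Hence $\varphi_u$ is nondecreasing, and it grows by at most the added inflow. We regard $\varphi_u$ as a function of the values of the feeding states, each split over its arcs in proportion to the ratios.

Define $y$ on the broken states from top to bottom. For inner states, set $y(u)=\varphi_u(y)$. For the others, let $y(u)$ be the equilibrium flow from $\bar u$ into $D(u)$ if these arcs are open, and zero otherwise. By Observation 1, these arcs all have the same status. Induction gives $0\le y\le Wt$.

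Whenever the arcs from $\bar u$ into $D(u)$ are open, $y(u)$ is their equilibrium flow. Indeed, $\bar u$ is then dry, and all arcs entering $D(\bar u)$ from higher nodes of $G^\circ$ are open. So (1) and induction apply.

By Observation 2, it suffices to determine $y$ within $\mu/2$ at centrality at least $8s$. We then add $\mu/2$ to the resulting edge flows.

### Appendix 4.2. Halving the Error

Put $\delta_i=2^{-i}W$. We first specify $y$ on the irregular states within $\delta_s/8$, using $O(R\Lambda)$ bits. Set $\hat y=0$ on the other states. We keep estimates nonnegative and establish, for $i=0,\dots,s$,
$$|y(u)-\hat y(u)|\le\delta_i\,t(u)\quad\text{for all broken states of centrality at least }8i.\tag{5}$$
This holds for $i=0$, and the case $i=s$ gives the required precision.

**Lemma 6** *With probability at least $5/6$ over the sample, simultaneously for all $R$-wide labelings, plans, and estimates, $O(R\log n)$ further bits suffice to pass from (5) for $i$ to (5) for $i+1$.*

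*Proof* Let $Z$ be the set of regular states of centrality at least $8i+4$. Recompute $\hat y(u)=\varphi_u(\hat y)$ on $Z$ from top to bottom, and put $e=(y-\hat y)/(\delta_it)$. The properties of $\varphi_u$ give
$$e^\pm(u)\le\sum_{u'}Q(u,u')\,e^\pm(u')\qquad(u\in Z),\tag{6}$$
where $e^+$ and $e^-$ are the positive and negative parts. In particular, $|e|\le1$ on $Z$ and on the states feeding it.

**The error along a walk.** Run the backward walk from a state of $Z$ until it stops or leaves $Z$. Set $e=0$ upon stopping. By (6), both $e^+$ and $e^-$ are submartingales in $[0,1]$.

For such a submartingale $M$ and successive stopping times $\sigma\le\sigma'$,
$$\mathbb E(M_{\sigma'}-M_\sigma)^2\le\mathbb E(M_{\sigma'}^2-M_\sigma^2).$$
Start a new piece of the walk whenever $e^+$ or $e^-$ has moved by more than $1/128$ from its value at the start of the piece. The expected number of new pieces is at most $2\cdot128^2$. With probability at least $7/8$, there are at most $q=16\cdot128^2+1$ pieces.

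Round $e$ to the nearest multiple $\bar e$ of $1/64$. Call a walk *flat* if its part in $Z$ splits into at most $q$ pieces, on each of which $\bar e$ stays within $1/32$ of its first value. We have shown that a walk is flat with probability at least $7/8$.

**A few walks intercept the others.** A walk *escapes* if it leaves $Z$ by moving to a regular state. Start with $Y=\emptyset$.

Suppose that, from some state of $Z$ of centrality at least $8i+8$, the walk escapes without meeting $Y$ with probability greater than $1/4$. With probability at least $1/8$, it does so and is flat. Choose such a walk from the sampled forests and add its part in $Z$ to $Y$. Repeat as long as possible.

The sample contains such a walk in every case. The event in question is determined by its starting state and one of at most $132$ symbols per state. The symbol is the value of $\bar e$ on $Z\setminus Y$, or else records membership in $Y$, another regular state, or any other state. There are thus at most $n\cdot132^n$ possible events, defined independently of the sample. Each one of probability at least $1/8$ is missed by all forests with probability at most $(7/8)^N$. A union bound gives the claimed probability for large $C$.

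Each chosen part starts at centrality at least $8i+8$ and ends at centrality at most $8i+6$. Its string is therefore long. Different parts use different regular states, so their strings are disjoint. As the labeling is $R$-wide, at most $R$ parts are chosen.

**The correction.** Describe each chosen part, its pieces, and the first value of $\bar e$ on each piece. This takes $O(R\log n)$ bits. On each piece, add that value times $\delta_it$ to $\hat y$, truncating at zero. The new error satisfies $|e|\le1/8$ on $Y$.

Recompute $\hat y$ on $Z\setminus Y$, where (6) then holds again. From a state of $Z$ of centrality at least $8i+8$, run the walk until it meets $Y$, leaves $Z$, or stops. It escapes with probability at most $1/4$, and then $|e|\le1$. In every other case, $|e|\le1/8$ at its end. Hence $|e|\le3/8$ at the start. This proves (5) for $i+1$. □

There are $s=O(\Lambda)$ stages, so the whole description has $O(R\Lambda^2)$ bits. Decoding uses only the labeling, the sample, and the functions $\varphi_u$. None of these depends on the plan, and decoding takes polynomial time. This proves Proposition 2. □

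## References

1. Boeckmann J, Thielen C (2023) New ways in municipal flood mitigation: a mixed-integer programming approach and its practical application. Oper Res Forum 4:86
2. Tasseff B (2021) Optimization of critical infrastructure with fluids. Ph.D. thesis, University of Michigan
3. Woodward M, Kapelan Z, Gouldby B (2014) Adaptive flood risk management under climate change uncertainty using real options and optimization. Risk Anal 34(1):75–92
4. Huang C, Hsu N, Liu H, Huang Y (2018) Optimization of low impact development layout designs for megacity flood mitigation. J Hydrol 564:542–558
5. Arge L, Revsbæk M, Zeh N (2010) I/O-efficient computation of water flow across a terrain. In: Proc. SoCG 2010
6. Lowe A, Agarwal PK (2019) Flood-risk analysis on terrains under the multiflow-direction model. ACM Trans Spatial Algorithms Syst 5(4)
7. Lipton RJ, Tarjan RE (1979) A separator theorem for planar graphs. SIAM J Appl Math 36:177–189
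8. Marx D, Pilipczuk M (2022) Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. ACM Trans Algorithms 18(2)
9. Karlin S, McGregor J (1959) Coincidence probabilities. Pacific J Math 9:1141–1164
10. Lee JR (2017) Separators in region intersection graphs. In: Proc. ITCS 2017. arXiv:1608.01612
11. Leighton T, Rao S (1999) Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J ACM 46:787–832
12. Korchemna V, Lokshtanov D, Saurabh S, Surianarayanan V, Xue J (2024) Efficient approximation of fractional hypertree width. In: Proc. FOCS 2024
13. Chudnovsky M, E S A, Lokshtanov D (2025) (Treewidth, clique)-boundedness and poly-logarithmic tree-independence. Preprint
14. Bebendorf M, Hackbusch W (2003) Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. Numer Math 95:1–28
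15. Garey MR, Johnson DS (1977) The rectilinear Steiner tree problem is NP-complete. SIAM J Appl Math 32:826–834
16. Lichtenstein D (1982) Planar formulae and their uses. SIAM J Comput 11:329–343
17. Kundu M, Panolan F, Saurabh S, Xue J, Zehavi M (2026) After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668
18. Davies J, Rzążewski P, Spalding-Jamieson J, Walczak B (2026) Revisiting separators in string graphs, region intersection graphs, and induced-minor-free graphs. arXiv:2610.23792
19. Dvořák Z, Norin S (2019) Treewidth of graphs with balanced separations. J Combin Theory Ser B 137:137–144
20. Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer
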